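\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathsf{AvgUtil}}
\newcommand{\nash}{\mathsf{NLHF}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\kl}[1]{D_{\mathrm{KL}}(#1\,\|\,\piref)}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mbar}{\overline{M}}

\title{Distortion of Nash Learning:\\ How Short Can the Proof Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model is tuned on pairwise comparisons, but its users care about the utility of its answers.
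G\"olz, Haghtalab, and Yang proved that, when each user follows their own Bradley--Terry model with parameter $\beta$, \emph{Nash Learning from Human Feedback} loses at most a factor $\frac{\beta}{2}\cdot\frac{1+e^{-\beta}}{1-e^{-\beta}}$ of the best feasible average utility, and that this factor is minimax optimal.

We give a simpler proof of this theorem, including its finite-sample guarantee.
A Lipschitz bound replaces the piecewise linearization of the sigmoid, and one moment generating function replaces the separate concentration arguments for the numerator and denominator of each win-rate.
The resulting error term is smaller than the original one and has an explicit constant.
It holds for every sample size and every correlation among a user's answers.
\end{abstract}

\section{Introduction}

Alignment methods see which of two responses a user prefers, but not by how much.
When users disagree, this missing information has a price.
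G\"olz, Haghtalab, and Yang~\cite{GHY} (henceforth GHY) measure it by \emph{distortion}, a notion from voting theory~\cite{PR}: the factor by which the learned policy's average utility can fall short of the best feasible policy's.
Their main theorem says that Nash Learning from Human Feedback (NLHF)~\cite{Munos} has distortion at most
\[
C_\beta \coloneqq \frac{\beta}{2}\cdot\frac{1+e^{-\beta}}{1-e^{-\beta}} = \big(\tfrac12+o(1)\big)\,\beta,
\]
and bounds the further loss caused by a finite sample~\cite[Theorem~7]{GHY}.
A matching lower bound shows that $C_\beta$ is optimal~\cite[Theorem~3]{GHY}.\footnote{Statement numbers refer to the arXiv version of May 2025. We do not treat GHY's separate results on RLHF and the Borda rule.}
In this paper, we ask: \emph{how little is needed to prove this theorem?}

\paragraph{The existing proof.}
GHY's upper bound has three parts.
First, the NLHF policy at least ties every feasible policy in the empirical comparison game.
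Second, a linearization lemma turns win-rates into utilities.
It bounds the sigmoid by a tangent or a chord, depending on which alternative the user prefers, and merges the two cases by comparing slopes.
The most compact account we know, by Brodkey, Tamez, and Roth~\cite{BTR}, argues in the same way.
The third and longest part shows that empirical win-rates are accurate~\cite[Lemma~10]{GHY}.
A win-rate is a ratio of random counts, so this takes a variance computation and Bernstein's inequality for the numerator, a Chernoff bound for the denominator, and a failure probability that is restricted to a range and later tuned.

\subsection{Our Results}

We keep the first part and replace the other two (Table~\ref{tab:overview}).

To pass from comparisons to utilities, we \emph{lower the utility of the chosen alternative to zero}.
By the Lipschitz property, this changes its expected margin of victory by at most $\beta/2$ times the utility removed.
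What remains depends on the opponent's utility alone, so it never matters which of the two the user prefers (Lemma~\ref{lem:zero}).

To handle sampling, we \emph{clear the denominator}.
An empirical margin can exceed a threshold only if a certain sum of i.i.d.\ variables, one per user, is nonnegative.
One exponential moment bounds the probability of this event, and pairs that are compared rarely or never need no separate treatment (Lemma~\ref{lem:error}).

\begin{table}[ht]
\centering\footnotesize
\caption{The two proofs of the upper bound. Here $N=n\min\{1,d\mu_{\min}^2\}$.}
\label{tab:overview}
\begin{tabular}{@{}lll@{}}
\toprule
 & GHY & This paper\\
\midrule
Equilibrium & minimax theorem & the same\\
\addlinespace
Margins to utilities & two cases, merged by comparing slopes & one line, no cases\\
\addlinespace
Sampling error & variance, Bernstein, Chernoff, tuning & one exponential moment\\
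\addlinespace
Additive loss &
$O\Big(\frac1\beta\sqrt{\frac{\log(mn)}{N}}+\frac{\log(mn)}{n\beta\mu_{\min}^2}\Big)$ &
$\frac{12}{\beta}\sqrt{\frac{\log m}{N}}$\\
\bottomrule
\end{tabular}
\end{table}

The complete proof of the upper bound consists of these two lemmas and the few lines that combine them in Theorem~\ref{thm:upper}.
The infinite-sample argument was already short, so most of the saving lies in the finite-sample part.
We also prove the matching lower bound (Theorem~\ref{thm:lower}).
There the instance and the strategy are GHY's, and we only choose parameters that remove the calculations.
Section~\ref{sec:extensions} covers KL regularization and other ways of sampling pairs.
It also shows that, under worst-case correlation of a user's answers, the lower bound holds for all rules and any number of comparisons per user.
Appendix~\ref{app:related} credits the techniques we use and describes further related work.

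\section{Preliminaries}

We work in GHY's model.
There is a set $A$ of $m\ge2$ alternatives and a distribution $\mathcal D$ over utility vectors $u\in[0,1]^A$.
A policy $\pi\in\Delta(A)$ has average utility $\SW(\pi)\coloneqq\E_{u\sim\mathcal D,\,x\sim\pi}[u(x)]$.

The data come from $n$ i.i.d.\ users.
Each has a vector $u\sim\mathcal D$ and, independently, receives a list of $d$ pairs.
The $2d$ entries of the list are i.i.d.\ from a distribution $\mu$ on $A$ whose smallest mass is $\mu_{\min}>0$.
Given $u$ and the list, the answer to a listed pair of distinct alternatives $x,y$ is ``$x\succ y$'' with probability $\sigma(\beta(u(x)-u(y)))$, where $\sigma(z)=1/(1+e^{-z})$ and $\beta>0$.
Only these marginals are prescribed, and one user's answers may be correlated arbitrarily.

Let $\#(x\succ y)$ count the answers ``$x\succ y$''.
The \emph{empirical} and \emph{expected margins} are
\[
M_{x,y}\coloneqq\frac{\#(x\succ y)-\#(y\succ x)}{\#(x\succ y)+\#(y\succ x)},
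\qquad
\Mbar_{x,y}\coloneqq\E_{u\sim\mathcal D}\big[g(u(x)-u(y))\big],
\]
where $g(z)\coloneqq2\sigma(\beta z)-1=\tanh(\beta z/2)$.
We set $M_{x,y}=0$ if $x=y$ or if the pair was never compared.
Both matrices are skew-symmetric.
The function $g$ is odd, $\frac\beta2$-Lipschitz, and concave on $[0,\infty)$, with $g'(0)=\beta/2$ and $g(1)=\beta/(2C_\beta)$.

\paragraph{Social Choice Setting.}
A \emph{voting rule} $f$ maps the data to a policy in the feasible set $B=\Delta(A)$.
Write $\SW_n(f)$ for the expected average utility of this policy.
The \emph{distortion} of $f$ is
\[
\mathit{dist}(f)\coloneqq\sup_{\mathcal D}\ \limsup_{n\to\infty}\ \frac{\max_{\pi\in B}\SW(\pi)}{\SW_n(f)},
\]
where $0/0$ counts as $1$.
An alternative $a$ is a \emph{Condorcet loser} if $M_{a,b}<0$ for all $b\ne a$.

\paragraph{Alignment Setting.}
An \emph{alignment method} also receives a reference policy $\piref$ and a budget $\tau\ge0$.
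The feasible set is now the compact convex set $B=\{\pi:\kl{\pi}\le\tau\}$, and the supremum above also ranges over $\piref$ and $\tau$.
A uniform $\piref$ with $\tau=\log m$ gives back $B=\Delta(A)$.
NLHF returns any $\pi_\nash\in B$ that maximizes $\min_{\rho\in B}\pi^\T M\rho$.
For $B=\Delta(A)$, this is the Maximal Lotteries rule~\cite{Fishburn}.

\paragraph{Standard Facts.}
Beyond elementary probability, we use two textbook results.
\emph{Hoeffding's lemma}~\cite{Hoeffding} states that $\E e^{h\xi}\le e^{h\E\xi+h^2/2}$ for all real $h$ if $\xi$ takes values in an interval of length~$2$.
The \emph{minimax theorem}~\cite{Sion} states that $\max_\pi\min_\rho F(\pi,\rho)=\min_\rho\max_\pi F(\pi,\rho)$ over nonempty compact convex subsets of $\mathbb R^m$ if $F$ is continuous, concave in $\pi$, and convex in $\rho$.
If $F(\rho,\rho)=0$ for all $\rho$, the right-hand side is nonnegative.
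Taking $F(\pi,\rho)=\pi^\T M\rho$ gives the familiar property
\begin{equation}\label{eq:nash}
\pi_\nash^\T M\rho\ge0\qquad\text{for all }\rho\in B.
\end{equation}

\section{Social Choice}

We first ask how much utility a policy must have if it ties or beats another in expectation.
The answer does not depend on the feasible set, so it will serve in both settings.

\begin{lemma}[From Margins to Utilities]\label{lem:zero}
For all $\pi,\rho\in\Delta(A)$,
\[
\pi^\T\Mbar\rho\le\frac\beta2\Big(\SW(\pi)-\frac{\SW(\rho)}{C_\beta}\Big).
\]
\end{lemma}
\begin{proof}
Since $g$ is $\frac\beta2$-Lipschitz, odd, and concave on $[0,1]$, all $v,w\in[0,1]$ satisfy
\begin{equation}\label{eq:zero}
g(v-w)\ \le\ \tfrac\beta2\,v+g(-w)\ =\ \tfrac\beta2\,v-g(w)\ \le\ \tfrac\beta2\,v-g(1)\,w.
\end{equation}
Put $v=u(x)$ and $w=u(y)$, and average over independent $u\sim\mathcal D$, $x\sim\pi$, and $y\sim\rho$.
\end{proof}

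\subsection{The Matching Lower Bound}

Inequality~\eqref{eq:zero} is an equality at $(v,w)=(0,1)$, and it is tight to first order at $(v,w)=(\eps,0)$.
These are the two types of users in GHY's hard instance.

\begin{theorem}[Distortion Lower Bound; {\cite[Theorem~3]{GHY}}]\label{thm:lower}
Let $f$ be a voting rule.
Suppose that $d=1$, or that $f$ never gives a Condorcet loser more than $1/m$ probability.
Then $\mathit{dist}(f)\ge(1/m+1/C_\beta)^{-1}$, which tends to $C_\beta$ as $m\to\infty$.
\end{theorem}
\begin{proof}
Pick $a\in A$, $\eps\in(0,1)$, and $c>0$, and split the population into two blocs with sizes in the ratio $c\eps:1$.
The first bloc has utility $1$ for $a$ and $0$ for everything else.
The second has utility $0$ for $a$ and $\eps$ for everything else.
Then $\SW(b)=\SW(a)/c$ for all $b\ne a$.
Hence, if $P_n(x)$ is the expected probability that $f$ gives to $x$,
\begin{equation}\label{eq:lower}
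\SW_n(f)\le\big(P_n(a)+1/c\big)\,\SW(a).
\end{equation}
Expected margins not involving $a$ are zero.
For $b\neq a$, the margin $\Mbar_{a,b}$ has the sign of $c\eps\,g(1)-g(\eps)$, which is the sign of $c-c_\eps$, where
\[
c_\eps\coloneqq\frac{g(\eps)}{\eps\,g(1)}\ \longrightarrow\ \frac{g'(0)}{g(1)}=C_\beta\qquad(\eps\to0).
\]

If $d=1$, take $c=c_\eps$.
All answers are then independent fair coin flips, so the distribution $P_n$ does not depend on the choice of $a$.
We may therefore choose $a$ with $\liminf_nP_n(a)\le1/m$.
Under the other hypothesis, take any $c<c_\eps$.
By the law of large numbers, $a$ is a Condorcet loser with probability tending to $1$, so again $\liminf_nP_n(a)\le1/m$.

In both cases, \eqref{eq:lower} gives $\mathit{dist}(f)\ge(1/m+1/c)^{-1}$ for values of $c$ arbitrarily close to $C_\beta$.
\end{proof}

Together with the upper bound of the next section, this determines the distortion of NLHF exactly.

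\begin{corollary}
For all $m\ge2$ and $d\ge1$, Maximal Lotteries and NLHF have distortion $C_\beta$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, let $a$ be a Condorcet loser, and write a maximal lottery $\pi$ as a mixture of $a$ and a policy $\rho$ that avoids $a$.
By~\eqref{eq:nash}, $0\le\pi^\T M\rho=\pi(a)\,\E_{b\sim\rho}[M_{a,b}]$, which forces $\pi(a)=0$.
Thus $P_n(a)\to0$ in~\eqref{eq:lower} whenever $c<c_\eps$.
\end{proof}

\section{AI Alignment with KL Constraint}

We now prove the main theorem.
Define the effective sample size and the largest overestimate of a margin by
\[
N\coloneqq n\cdot\min\{1,\,d\mu_{\min}^2\},
\qquad
\eta\coloneqq\max_{x,y\in A}\big(M_{x,y}-\Mbar_{x,y}\big)\ge0.
\]

\subsection{Upper Bound for NLHF}

\begin{theorem}[Distortion of NLHF; sharpens {\cite[Theorem~7]{GHY}}]\label{thm:upper}
For all $m,\mathcal D,\beta,\mu,d,\piref,\tau$, every correlation among a user's answers, and every $n\ge1$,
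\[
\SW_n(\nash)\ \ge\ \frac1{C_\beta}\,\max_{\pi\in B}\SW(\pi)-\frac{12}{\beta}\sqrt{\frac{\log m}{N}}.
\]
In particular, $\mathit{dist}(\nash)\le C_\beta$.
\end{theorem}
\begin{proof}
Let $\pi^\star$ maximize $\SW$ over $B$.
By~\eqref{eq:nash} and Lemma~\ref{lem:zero},
\begin{equation}\label{eq:main}
0\ \le\ \pi_\nash^\T M\pi^\star\ \le\ \eta+\pi_\nash^\T\Mbar\pi^\star\ \le\ \eta+\frac\beta2\Big(\SW(\pi_\nash)-\frac{\SW(\pi^\star)}{C_\beta}\Big).
\end{equation}
Take expectations and apply Lemma~\ref{lem:error} below.
\end{proof}

\subsection{Estimation Error of Margins}

\begin{lemma}[Expected Overestimate]\label{lem:error}
$\E[\eta]\le6\sqrt{(\log m)/N}$.
\end{lemma}
\begin{proof}
Fix $x\ne y$ and $\eps>0$, and let $\theta\coloneqq\Mbar_{x,y}+\eps$.
We bound $\Pr[M_{x,y}>\theta]$, and may assume $\theta<1$, since otherwise this probability is zero.

A user is asked about $\{x,y\}$ a number $k\sim\mathsf{Binomial}(d,q)$ of times, where $q=2\mu(x)\mu(y)$.
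Score each such answer as $1-\theta$ if $x$ wins and as $-1-\theta$ if $y$ wins, and let $Z$ be the user's total score.
Given the list, each score is distributed as one fixed variable $\xi\in\{\pm1-\theta\}$ with $\E\xi=-\eps$ and $|\xi|\le2$; take $\xi$ independent of $k$.
With $s\coloneqq dq$ and $t\coloneqq\eps/(s+8)\le1/4$,
\[
\E e^{tZ}
\ \overset{\text{(a)}}{\le}\ \E e^{tk\xi}
\ =\ \E\big[(1+q(e^{t\xi}-1))^d\big]
\ \overset{\text{(b)}}{\le}\ \E e^{s(t\xi+4t^2)}
\ \overset{\text{(c)}}{\le}\ e^{-st\eps+s(s+8)t^2/2}
\ =\ e^{-\frac{s\eps^2}{2(s+8)}}.
\]
Step (a) is convexity: scores $\xi_1,\dots,\xi_k$ satisfy $e^{t\sum_j\xi_j}\le\frac1k\sum_je^{tk\xi_j}$ if $k\geq 1$, and $k=0$ gives equality in (a).
Step (b) uses $1+z\le e^z$, and $e^z-1\le z+z^2$ for $|z|\le1$.
Step (c) is Hoeffding's lemma.

The $n$ users' independent totals add up to $(\#(x\succ y)+\#(y\succ x))\,(M_{x,y}-\theta)$, which is nonnegative if $M_{x,y}>\theta$.
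By Markov's inequality,
\[
\Pr[M_{x,y}>\theta]\ \le\ \big(\E e^{tZ}\big)^n\ \le\ e^{-N\eps^2/10},
\]
where we used $\frac{s}{s+8}\ge\frac{\min\{s,2\}}{10}\ge\frac{N}{5n}$.
A union bound over the pairs now gives
\[
(\E\eta)^2\le\int_0^\infty\Pr[\eta^2>z]\,\mathrm dz
\le\int_0^\infty\min\{1,\,m^2e^{-Nz/10}\}\,\mathrm dz
=\frac{10+20\log m}{N}\le\frac{36\log m}{N}.\qedhere
\]
\end{proof}

\section{Extensions of the Model}\label{sec:extensions}

The proof of the main theorem is complete.
We now check that it covers GHY's extensions of the NLHF guarantee, and add one extension of the lower bound.

\paragraph{Regularized NLHF.}
For $\lambda\ge0$, regularized NLHF returns a maximin policy $\tilde\pi$ for the payoff
\[
F(\pi,\rho)=\pi^\T M\rho-\lambda\kl{\pi}+\lambda\kl{\rho},
\]
where both policies are supported within the support of $\piref$.
The argument for~\eqref{eq:nash} shows that $F(\tilde\pi,\rho)\ge0$ for all such $\rho$.
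Hence $\tilde\pi^\T M\rho\ge0$ whenever $\kl{\rho}\le\kl{\tilde\pi}$.
As in~\eqref{eq:main}, we get $\SW(\tilde\pi)\ge\SW(\rho)/C_\beta-2\eta/\beta$ for all these $\rho$ at once, which recovers \cite[Corollary~8]{GHY}.

\paragraph{Other Ways of Sampling Pairs.}
Lemma~\ref{lem:error} needs only that the list is independent of $u$, that $N\le n$, and that each count $k$ is binomial with mean at least $2N/n$.
If the $d$ pairs are i.i.d.\ from a distribution $\nu$ over unordered pairs, Theorem~\ref{thm:upper} therefore holds with $N=n\min\{1,d\nu_{\min}/2\}$.
If the list never repeats a pair and contains each pair with probability at least $q_{\min}$, then $k$ is Bernoulli and the theorem holds with $N=nq_{\min}/2$.
For any other distribution over lists that gives each pair positive probability, $\E[\eta]\to0$ by the law of large numbers and bounded convergence.
So~\eqref{eq:main} still bounds the distortion by $C_\beta$.

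\paragraph{Several Comparisons per User.}
For $d\ge2$, Theorem~\ref{thm:lower} restricts the rule, because a user's answers might jointly reveal $a$.
The model also permits correlations under which they reveal nothing, as we show in Appendix~\ref{app:correlated}.

\begin{proposition}[Lower Bound under Worst-Case Correlation]\label{prop:correlated}
For every $m$ and $\beta$, there is a way of correlating each user's answers such that they are consistent with a ranking and, for every $d$, every voting rule has distortion at least $(1/m+1/C_\beta)^{-1}$.
\end{proposition}

\section{Discussion}

The proof shows where NLHF loses utility.
The assumption $u\le1$ enters only in the last step of~\eqref{eq:zero}.
If we omit that step, the same argument gives, for any nonnegative utilities with finite means,
\[
\SW_n(\nash)\ \ge\ \max_{\rho\in B}\ \E_{u\sim\mathcal D,\,y\sim\rho}\Big[\frac2\beta\tanh\frac{\beta\,u(y)}2\Big]-\frac{12}{\beta}\sqrt{\frac{\log m}{N}}.
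\]
Thus NLHF matches, with no multiplicative loss, a benchmark whose utilities are smoothly capped at $2/\beta$.
The distortion $C_\beta$ is the factor by which this cap shrinks a utility of $1$.

Proposition~\ref{prop:correlated} shows that asking more questions of each user cannot beat this factor for large $m$ without an assumption on how the answers are correlated.
It makes no claim about conditionally independent answers or Plackett--Luce rankings.

\begin{thebibliography}{99}
\bibitem{AS} S.~Aiyer and H.~Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
\bibitem{AG} H.~Alipour and M.~Goyal. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.
\bibitem{BTR} J.~Brodkey, R.~Tamez, and A.~Roth. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
\bibitem{Fieller} E.~C. Fieller. Some problems in interval estimation. \emph{Journal of the Royal Statistical Society, Series B}, 16(2):175--185, 1954.
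\bibitem{Fishburn} P.~C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51(4):683--692, 1984.
\bibitem{GHY} P.~G\"olz, N.~Haghtalab, and K.~Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? In \emph{NeurIPS}, 2025. arXiv:2505.23749.
\bibitem{Survey} D.~Halpern, E.~Micha, A.~D. Procaccia, B.~Schiffer, I.~Shapira, and S.~Zhang. AI alignment from social choice perspectives. \emph{ACM SIGecom Exchanges}, 24(1):47--76, 2026. arXiv:2606.21550.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.
\bibitem{Munos} R.~Munos et al. Nash learning from human feedback. In \emph{ICML}, pages 36743--36768, 2024.
\bibitem{Oko} K.~Oko, A.~Ulichney, N.~Haghtalab, and H.~Bao. Distortion of AI alignment revisited: RLHF is a decent utilitarian aligner. Cited from memory.
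\bibitem{PR} A.~D. Procaccia and J.~S. Rosenschein. The distortion of cardinal preferences in voting. In \emph{Cooperative Information Agents}, pages 317--331, 2006.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1):171--176, 1958.
\end{thebibliography}

\appendix
\section{Additional Related Work}\label{app:related}

\paragraph{Distortion under Bradley--Terry comparisons.}
The model, the constant $C_\beta$, the idea of testing the equilibrium against $\pi^\star$, and the two-bloc instance are all due to GHY.
The conclusion of our Lemma~\ref{lem:zero} is equivalent to their Lemma~1; our contribution there is the derivation~\eqref{eq:zero}.
Halpern et al.~\cite{Survey} survey the theorem and its context.
Brodkey, Tamez, and Roth~\cite{BTR} obtain the factor $C_\beta$ on overlapping groups of users.
Their finite-sample bound is for a different, online algorithm with one comparison per user.
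Alipour and Goyal~\cite{AG} bound the distortion of Borda and Copeland by $2C_\beta$.
Aiyer and Shao~\cite{AS} study what can be learned from conditionally independent repetitions of a comparison.
As we recall it, Oko et al.~\cite{Oko} use truncated utilities to analyze RLHF, which is close in spirit to the capped benchmark in our discussion.

\paragraph{Concentration techniques.}
The devices in Lemma~\ref{lem:error} are classical.
Studying a ratio through its numerator minus $\theta$ times its denominator is the idea behind Fieller's confidence intervals~\cite{Fieller}.
Bounding the exponential moment of a dependent sum by convexity goes back to Hoeffding~\cite[Section~5]{Hoeffding}.
Here it shows that the worst user is one who always repeats the same answer, which is the case that GHY's proof of their Lemma~10 treats.

\section{Lower Bound under Worst-Case Correlation}\label{app:correlated}

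\begin{proof}[Proof of Proposition~\ref{prop:correlated}]
Take the instance from Theorem~\ref{thm:lower} with $c=c_\eps$, so that all expected margins vanish.
Let $\eps$ be small enough that the first bloc has mass $\alpha\le1/m!$.
Each user will draw one ranking, independently of their list, and answer all questions according to it.

Users in the first bloc put $a$ first with probability $\sigma(\beta)$ and last otherwise, and order the other alternatives uniformly at random.
This distribution $Q$ has the pairwise marginals prescribed for that bloc.
Users in the second bloc draw from
\[
R\coloneqq\frac{U-\alpha Q}{1-\alpha},
\]
where $U$ is uniform over rankings.
Since $\alpha\le1/m!$, this is a probability distribution.
If $p_1$ and $p_2$ are the two blocs' prescribed probabilities of ``$x\succ y$'', then $\Mbar_{x,y}=0$ says that $\alpha p_1+(1-\alpha)p_2=1/2$.
So $R$ ranks $x$ above $y$ with probability $(1/2-\alpha p_1)/(1-\alpha)=p_2$, as required.

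The first bloc's utility vector determines $a$, and the second bloc's determines $a$ and $\eps$.
These prescriptions therefore form a single answering scheme that serves all the instances.
Under it, a random user's ranking has distribution $\alpha Q+(1-\alpha)R=U$, whichever alternative is $a$.
The argument for $d=1$ in Theorem~\ref{thm:lower} now applies to every $d$.
\end{proof}

\end{document}
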